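# The Exact Price of Misclassification in the Pooled Data Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ items carries one of $d$ labels. A test reports the label histogram of a pool, but every pooled item is read correctly only with probability $p$ and otherwise receives a uniformly random wrong label. We determine the number of tests needed for exact recovery, including its leading constant, in two settings.

When $p\to1$ at an arbitrary rate, the threshold for adaptive testing is the sum of a cost for learning the labels and a cost for checking them. For equal proportions it equals
$$\frac{n}{d-1}\cdot\frac{2\log d+e(1-p)\log n}{\log\min\{1/(1-p),\,n/d\}}$$
for every $d=o(n)$. For fixed $d$ we allow arbitrary proportions. Three rounds attain the threshold, while designs fixed in advance can need $\Omega(\log\log n)$ times as many tests.

When $p$ is constant, the proportions are equal and $d=n^{o(1)}$ tends to infinity, the threshold over all fixed designs is $n\log n/(d\,\kappa(p))$, where $\kappa(p)$ is an explicit one-parameter supremum. In both settings the error probability tends to one below the threshold and to zero above it.

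## Contents

1 Notation · 2 Introduction · 3 Setting · 4 Adaptive setting · 5 Deterministic setting · 6 Discussion · 7 Conclusion · References · A Proof of lemmas

## 1 Notation

We write $[n]=\{1,\dots,n\}$ and $e_a$ for the $a$-th unit vector. Logarithms are natural.

### 1.1 Information measures

Entropy is denoted by $H$ and relative entropy by $D(P\|Q)$. The *Bhattacharyya coefficient* and the *overlap* of two discrete laws are
$$\mathrm{BC}(P,Q)=\sum_y\sqrt{P(y)Q(y)},\qquad \mathrm{Ov}(P,Q)=\sum_y\min\{P(y),Q(y)\}.$$
Passing both laws through one channel cannot increase $D$ and cannot decrease $\mathrm{BC}$ or $\mathrm{Ov}$.

### 1.2 Asymptotic notation

Limits refer to $n\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants. They may depend on parameters that are held fixed and may change between lines.

### 1.3 Random variables

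In an expression such as $\mathrm{Bin}(x,p)+\mathrm{Poi}(\lambda)$ the summands are independent. From $\mathbb E[1/(Y+1)]=\int_0^1\mathbb E[t^Y]\,dt$ one obtains
$$\mathbb E\frac1{Y+1}\le\frac1{\mathbb EY},\qquad \mathbb E\frac1{\mathrm{Bin}(s-1,r)+1}\le\frac1{sr},\tag{1.1}$$
where $Y$ is any sum of independent Bernoulli variables.

## 2 Introduction

### 2.1 The pooled data problem

Suppose that DNA samples are mixed and sequenced together. The laboratory learns how often each allele occurs in the mixture, but not who carries it. The pooled data problem asks how many such mixtures must be examined before every individual is identified. In the *deterministic setting* all pools are chosen beforehand. In the *adaptive setting* a pool may depend on earlier outcomes.

### 2.2 Noisy model

Arends (2022) modelled genotyping errors by misclassifying each item independently in every test that contains it. The noise then grows with the pool. A large pool involves many items but says little about each of them, so the best size and composition of a pool are part of the question.

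### 2.3 Results in prior research

Without noise, and for fixed label proportions $\pi$, the non-adaptive threshold is $\gamma(\pi)n/\log n$, with $\gamma$ as in (3.1). El Alaoui et al. (2019) proved the upper bound and Scarlett and Cevher (2017) the lower bound. The latter authors also gave a framework for lower bounds under noise and asked for matching upper bounds.

Arends (2022) applied that framework to the present model with fixed $d$. For predetermined pools, the thesis reports lower bounds of order $n$ for constant $p$, and of order $n/\log n$ for $p=1-1/n$ and $p=1-1/\sqrt n$. It leaves sharper bounds and all upper bounds open.

For two labels and constant noise, Hahn-Klimroth and Kaaser (2022) showed that a greedy decoder succeeds with $O(n\log n)$ tests. Li et al. (2026) bounded the number of tests under one-sided misreads in a sparse population, without matching constants.

The closest exact results concern group testing, where an outcome is a single noisy bit. Hintze et al. (2024) found its adaptive and non-adaptive thresholds when a constant fraction of the items is defective.

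### 2.4 Research problem

We ask how the optimal number of tests depends on $n$, $p$ and $d$, up to a factor $1+o(1)$.

Theorem 1 answers this for adaptive testing whenever $p\to1$. A mixed pool reveals many bits about the population. A pool that lacks label $b$ does something else: if no read equals $b$, it strongly suggests that none of its members has that label. One might hope to design pools that serve both purposes. We prove that, to first order, any gain for one purpose is lost for the other. The two costs therefore add.

Theorem 2 treats predetermined pools and constant $p$ when there are many labels. Its lower bound places no restriction on the sizes of the pools or on how they overlap.

### 2.5 Setup

Section 3 states the theorems, and Sections 4 and 5 prove them. Auxiliary lemmas are proved in Appendix A.

Several ingredients come from earlier work.

- Revealing all labels outside a set $G$ is due to Scarlett and Cevher (2017), and the count of label vectors by connected components follows El Alaoui et al. (2019).
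- Our change-of-measure steps are of the kind used by Verdú and Han (1994) and Castro (2014). The forecasting argument uses a standard potential from online learning (Cesa-Bianchi & Lugosi, 2006).
- Splitting reads into faithful and uniform ones is the "blanket" of Balle et al. (2019).
- Estimating, checking and retesting is the pattern of Scarlett (2019). Learning and confirmation costs also add in Burnashev's (1976) theorem on feedback coding.
- From Hintze et al. (2024) we take the use of a preliminary estimate in place of a genie, the selection of items with disjoint neighbourhoods, and the use of a correlation inequality.

In group testing, large pools are uninformative and can be discarded. Here they remain informative. We handle them by reverse hypercontractivity, which Liu et al. (2020) developed as a tool for converse theorems.

## 3 Setting

### 3.1 Items and their labels

The label vector $\beta$ is uniform on the set $\mathcal B(\pi)\subset[d]^n$ of vectors with exactly $\pi_an$ entries equal to $a$, for every $a\in[d]$. Put $k=n/d$. We consider two cases.

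- **(F)** The number $d\ge2$ and the positive vector $\pi$ are fixed, up to rounding.
- **(U)** The vector $\pi$ is uniform, $d\to\infty$ and $k\to\infty$.

For $G\subseteq[d]$ let $\pi(G)=\sum_{a\in G}\pi_a$ and $\pi_G=(\pi_a/\pi(G))_{a\in G}$. Define
$$\gamma=\gamma(\pi)=\max_{|G|\ge2}\frac{2\pi(G)H(\pi_G)}{|G|-1}.\tag{3.1}$$
For uniform $\pi$ the maximum is attained at $G=[d]$ and equals $2\log d/(d-1)$.

### 3.2 Tests

Let $\varepsilon=1-p$ and $q=\varepsilon/(d-1)$. Test $i$ uses a pool $S_i\subseteq[n]$. Each member produces a *read*, which equals its label with probability $p$ and each other label with probability $q$. Reads are independent across items and tests. The outcome $Y_i=(Y_{i,a})_{a\in[d]}$ is their histogram.

Equivalently, a read is *faithful* with probability $\theta=1-dq$. Otherwise it is *scrambled*, that is, uniform on $[d]$. In both theorems $\theta>0$ for large $n$.

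A *scheme* chooses pools, possibly adaptively and at random, and outputs an estimate $\hat\beta$. A *round* is a batch of pools chosen together, and a *fixed design* has one round. A *random partition into $M$ pools* of a set of items places each of them in one of $M$ pools, uniformly and independently.

### 3.3 Estimating the label vector

Write $P_e=\mathbb P(\hat\beta\ne\beta)$.

**Theorem 1 (Adaptive threshold).** *Assume (F) or (U), and let $p\to1$. Put*
$$L=\log\min\{1/\varepsilon,\,k\},\qquad m_{\rm ad}=\frac{n\,(\gamma(\pi)+e\,q\log n)}{L}.$$
*For every fixed $\eta\in(0,1)$ the following hold.*

1. *Every scheme with at most $(1-\eta)m_{\rm ad}$ tests has $P_e\to1$.*
2. *Some scheme with three rounds and at most $(1+\eta)m_{\rm ad}$ tests has $P_e\to0$.*

For $\lambda>0$ and $\iota\in\{0,1\}$, let $P^\iota_\lambda$ be the law of the pair
$$\big(N,\ \mathrm{Bin}(N+\iota,p)+\mathrm{Poi}((1-p)\lambda)\big),\qquad N\sim\mathrm{Poi}(\lambda).$$
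Define
$$B(\lambda)=\mathrm{BC}(P^0_\lambda,P^1_\lambda),\qquad \kappa=\kappa(p)=\sup_{\lambda>0}\big(-2\lambda\log B(\lambda)\big).$$

**Theorem 2 (Deterministic threshold).** *Fix $p\in(0,1)$ and assume (U) with $\log d=o(\log n)$. Put*
$$m_{\rm det}=\frac{n\log n}{d\,\kappa(p)}.$$
*For every fixed $\eta\in(0,1)$ the following hold.*

1. *Every fixed design with at most $(1-\eta)m_{\rm det}$ tests has $P_e\to1$ under every decoder.*
2. *Some fixed design with at most $(1+\eta)m_{\rm det}$ tests has $P_e\to0$ under a polynomial-time decoder.*

By averaging, lower bounds need only be proved for non-random schemes, and random pools may be used in upper bounds. In the upper bounds a factor $1+O(\eta)$ suffices.

## 4 Adaptive setting

### 4.1 Two regimes

Put $\sigma^2=1+nq$. In both (F) and (U),
$$L\to\infty,\qquad \gamma n=\Theta(k\log d),\qquad ke^{-L}\le\sigma^2\le3ke^{-L},\qquad \log n=o(\gamma n/L).\tag{4.1}$$
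The last relation follows from $L\le\log k$ and $\log n=\log k+\log d$. By passing to subsequences we may assume that one of two regimes holds.

**Regime I:** $\varepsilon L\log n=o(\log d)$. Then $q\log n=o(\gamma)$.

**Regime II:** $\varepsilon L\log n\ge c\log d$. Since $L\le\log n$, we have $\varepsilon\ge c/\log^2n$. Since $\varepsilon L^2\to0$, we also have $L\log d=o(\log n)$. Consequently
$$d=n^{o(1)},\qquad L=\log(1/\varepsilon),\qquad L\log(1/q)=o(\log n),\qquad m_{\rm ad}=O(qn\log n).\tag{4.2}$$

For the lower bound, fix a scheme. By adding tests we may assume that it uses exactly $m=\lfloor(1-\eta)m_{\rm ad}\rfloor$ non-empty pools. Let $G$ attain the maximum in (3.1) and put $g=|G|$, so that $g-1=\Theta(d)$.

Let $s_i=|S_i|$, and let $N_{i,a}$ be the number of items in $S_i$ with label $a$. We measure how mixed a pool is by
$$\alpha_{i,a}=\log\Big(1+\frac{N_{i,a}}{1+qs_i}\Big),\qquad A_i=\frac1{g-1}\Big(\sum_{a\in G}\alpha_{i,a}-\max_{a\in G}\alpha_{i,a}\Big).$$
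We will show that learning forces $\sum_iA_i$ to be large, and that checking forces $\sum_i(L-A_i)$ to be large.

### 4.2 The cost of learning

**Lemma 3 (Largest atom).** *Given the labels, every outcome of a pool of size $s$ has probability at most $C^d(1+qs)^{-(d-1)/2}$.*

**Proposition 4.** *W.h.p., either $\hat\beta\ne\beta$ or $\sum_iA_i\ge\gamma n-o(mL)$.*

*Proof.* Condition on the positions and values of all labels outside $G$. Then $\beta$ is uniform on a set $\mathcal B'$, and Stirling's formula gives
$$\log|\mathcal B'|=\tfrac12(g-1)\gamma n-o(n).$$
We construct a forecast of the outcomes that does not use the remaining labels.

*Forecasts.* Let $\phi(u,x)=u\log(u/x)-u+x$, which satisfies $\phi(u,x)\ge(\sqrt u-\sqrt x)^2$. For $a\in G$ keep weights $x_{j,a}$, initially $1/d$. The forecast for $Y_{i,a}$ is $f_{i,a}=\sum_{j\in S_i}x_{j,a}$. After the test, multiply $x_{j,a}$ by $(Y_{i,a}+1)/f_{i,a}$ for each $j\in S_i$.

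Let $u_{j,a}\in\{p,q\}$ be the probability that item $j$ is read as $a$, and let $\mu_{i,a}=\sum_{j\in S_i}u_{j,a}$. The potential $\sum_{j}\sum_{a\in G}\phi(u_{j,a},x_{j,a})$ is non-negative and starts at no more than $n\log d$. The update for $(i,a)$ decreases it by exactly
$$\phi(\mu_{i,a},f_{i,a})-\phi(\mu_{i,a},Y_{i,a}+1).$$
Given $\beta$ and the past, Jensen's inequality and (1.1) give
$$\mathbb E\,\phi(\mu,Y+1)=1+\mu\,\mathbb E\log\frac{\mu}{Y+1}\le1.$$
With $\delta_{i,a}=|\sqrt{\mu_{i,a}}-\sqrt{f_{i,a}}|$ we obtain
$$\mathbb E\sum_i\sum_{a\in G}\delta_{i,a}^2\le n\log d+md=O(mdL).\tag{4.3}$$

*A reference measure.* For $a\in G$ put $w_{i,a}=\sqrt{1+f_{i,a}}$. For $a\notin G$, which occurs only in case (F), the mean $\mu_{i,a}$ is known. There we put $f_{i,a}=\mu_{i,a}$ and $w_{i,a}=\sqrt{1+qs_i}$. The function
$$\nu_{i,a}(y)=\frac1{4w_{i,a}}\Big(1+\frac{|y-f_{i,a}|}{w_{i,a}}\Big)^{-2}$$
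has total mass at most one on $\mathbb Z$. A histogram with total $s_i$ is determined by any $d-1$ of its coordinates. Hence
$$Q_i(y)=\frac1g\sum_{b\in G}\prod_{a\ne b}\nu_{i,a}(y_a)$$
has mass at most one on such histograms. The product $Q=\prod_iQ_i$ therefore has mass at most one on outcome sequences.

Take $a\in G$, omit the indices, and set $\zeta=|Y-\mu|/\sqrt{1+\mu}$. Then $\mathbb E\zeta\le1$. The ratio $w/\sqrt{1+\mu}$ lies between $(1+\delta)^{-1}$ and $1+\delta$, and $|\mu-f|\le w\delta(2+\delta)$. It follows that $1+|Y-f|/w\le(1+\delta)^2(1+\zeta)$. As $1+\mu\le(1+qs)e^{\alpha}$,
$$-\log\nu(Y)\le\tfrac12\log(1+qs)+\tfrac12\alpha+\log4+5\log(1+\delta)+2\zeta.$$
For $a\notin G$ the variance of $Y$ is at most $dqs$. Thus $-\log\nu(Y)$ equals $\frac12\log(1+qs)$ plus a non-negative term of bounded mean.

In $Q_i$ keep only the summand in which $b$ maximizes $\alpha_{i,b}$. Let $P_\beta$ be the law of the outcome sequence $Y$ given $\beta$. By Lemma 3 the terms $\log(1+qs_i)$ cancel, and
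$$\log\frac{P_\beta(Y)}{Q(Y)}\le\frac{g-1}2\sum_iA_i+R,\qquad R\ge0.\tag{4.4}$$
By (4.3) and Jensen's inequality, $\mathbb ER=O(md\log L)$. Hence $R=o(mdL)$ w.h.p.

*Counting.* Each outcome sequence is decoded to a single vector, so
$$\mathbb P\big(\hat\beta=\beta,\ P_\beta(Y)\le e^{-md}|\mathcal B'|\,Q(Y)\big)\le e^{-md}\sum_yQ(y)\le e^{-md}.$$
Combine this with (4.4), divide by $(g-1)/2$, and use $n=O(mdL)$. ∎

### 4.3 The cost of checking

**Lemma 5 (Changing one label).** *Let $0<q\le1/(2d)$. Suppose that a pool of size $s$ contains an item $j$ with label $a$ and exactly $N$ items with label $b\ne a$. Let $P$ be the law of the outcome, and let $P'$ be its law when $j$ is relabelled $b$. With $\lambda=qs$, the divergence $D=D(P\|P')$ satisfies*

(a) $D\le\dfrac2\lambda+e^{q-\lambda}\log\Big(1+\dfrac1{\varepsilon\lambda}\Big)$,

(b) $D\le3+\log(1+\lambda)+e^{q-\lambda}\Big[\log\Big(1+\dfrac1\lambda\Big)+\log\Big(1+\dfrac1{\varepsilon(N+1)}\Big)\Big]$,

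(c) $D\le\dfrac1{q(N+1)}$.

**Proposition 6.** *In Regime II, w.h.p. either $\hat\beta\ne\beta$ or $\sum_i(L-A_i)\ge e\,qn\log n-o(mL)$.*

*Proof.* For $b\ne\beta_j$, let $\beta^{j\to b}$ be $\beta$ with item $j$ relabelled $b$. This vector lies outside $\mathcal B(\pi)$, but the scheme can still be run on it. Define
$$\Lambda_{j,b}=\log\frac{P_\beta(Y)}{P_{\beta^{j\to b}}(Y)},\qquad \Lambda=\sum_{j=1}^n\ \operatorname*{avg}_{b\in G\setminus\{\beta_j\}}\Lambda_{j,b}.$$

*Evidence required.* Let $\mathcal B^+$ be the set of all vectors $\beta^{j\to b}$ with $\beta\in\mathcal B(\pi)$. Then
$$\frac{|\mathcal B^+|}{|\mathcal B(\pi)|}=\sum_{a\ne b}\frac{\pi_an}{\pi_bn+1}\le Cd^2.$$
For a given vector in $\mathcal B^+$, the pair $(j,b)$ is determined by $\beta$, and the events $\{\hat\beta=\beta\}$ are disjoint. Therefore
$$\mathbb E\,\#\{(j,b):\hat\beta=\beta,\ \Lambda_{j,b}\le x\}\le\frac{e^x}{|\mathcal B(\pi)|}\sum_{\beta,j,b}P_{\beta^{j\to b}}(\hat\beta=\beta)\le Cd^2e^x.$$
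By (4.2), this is $o(n)$ for a suitable $x=(1-o(1))\log n$. Moreover $P_\beta(\Lambda_{j,b}<-t)\le e^{-t}$, so the negative part of each $\Lambda_{j,b}$ has mean at most one. Markov's inequality shows that w.h.p.
$$\hat\beta\ne\beta\quad\text{or}\quad\Lambda\ge(1-o(1))\,n\log n.\tag{4.5}$$

*Evidence supplied.* Write $\Lambda_{j,b}=\sum_{i:\,j\in S_i}\ell_{i,j,b}$, where $\ell_{i,j,b}$ is the log-likelihood ratio of test $i$. Given $\beta$ and the past, its mean $D_{i,j,b}$ is the divergence in Lemma 5 with $\lambda=qs_i$.

If $\lambda>L^{1/3}$, part (a) gives $\lambda D_{i,j,b}=o(L)$. Otherwise use part (b), together with $\lambda e^{-\lambda}\le1/e$ and $N_{i,b}+1\ge e^{\alpha_{i,b}}$. In both cases, uniformly over pools,
$$e\lambda D_{i,j,b}\le\log\big(1+e^{L-\alpha_{i,b}}\big)+o(L)\le L-\alpha_{i,b}+\varepsilon e^{\alpha_{i,b}}+o(L).$$
Now $\sum_b\varepsilon e^{\alpha_{i,b}}\le\varepsilon d+\varepsilon/q\le2d$. Also, the average of $\alpha_{i,b}$ over $G\setminus\{\beta_j\}$ is at least $A_i$. Hence $\Lambda^{(i)}=\sum_{j\in S_i}\operatorname{avg}_b\ell_{i,j,b}$ satisfies
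$$\mathbb E[\Lambda^{(i)}\mid\beta,\text{past}]\le\frac{L-A_i+o(L)}{eq}.\tag{4.6}$$

*Concentration.* Only the law of one read differs between the two hypotheses, so $\ell_{i,j,b}\le\log(1/q)$. For $M\ge0$ and $t\le M$ we have $t^2\le(2+M)(e^{-t}-1+t)$. The conditional second moment of $\ell_{i,j,b}$ is thus at most $(2+\log(1/q))D_{i,j,b}$. By Cauchy–Schwarz, (4.6) and (4.2),
$$\sum_i\mathbb E\big[(\Lambda^{(i)})^2\big]=O\Big(\frac{mnL\log(1/q)}q\Big)=o(n^2\log^2n).$$
Apply Chebyshev's inequality to the martingale obtained by centring the $\Lambda^{(i)}$. W.h.p., $\Lambda$ differs from the sum of the conditional means by $o(n\log n)$. The claim follows from (4.5), (4.6) and $qn\log n=O(mL)$. ∎

### 4.4 Lower bound number of tests

By concavity and (4.1),
$$A_i\le\operatorname*{avg}_{a\in G}\alpha_{i,a}\le\log\Big(1+\frac n{g\sigma^2}\Big)\le L+O(1).$$
In Regime I we have $qn\log n=o(mL)$, so the conclusion of Proposition 6 holds there as well. Add it to Proposition 4. W.h.p., correct recovery implies
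$$(1+o(1))\,mL\ge\gamma n+e\,qn\log n=m_{\rm ad}L.$$
This inequality is false for large $n$. Hence $P_e\to1$, which proves part 1 of Theorem 1.

### 4.5 Upper bound number of tests

Fix $\beta$. The first round consists of two independent batches.

**Round 1, rough estimate.** Take $m_1=\lceil(1+\eta)\gamma n/L\rceil$ pools, each containing every item independently with probability $1/2$. Let $N_{i,a}(\beta')$ denote the counts under a candidate $\beta'$. Given the pool, $Y_{i,a}$ has mean $qs_i+\theta N_{i,a}(\beta)$ and variance at most $\pi_an\varepsilon+nq=O(\sigma^2)$.

Fix a small $\tau\in(0,1/20)$. By Chebyshev's inequality, choose $K$ so that a deviation above $K\sigma$ has probability at most $\tau/2$. Call $\beta'\in\mathcal B(\pi)$ *consistent* if, for every $a$,
$$|Y_{i,a}-qs_i-\theta N_{i,a}(\beta')|\le K\sigma$$
in all but at most $\tau m_1$ tests. The true vector is consistent with probability at least $1-de^{-cm_1}\to1$. Let $\tilde\beta$ be any consistent vector. We claim that w.h.p.
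$$\ell_a:=\#\{j:\beta_j=a,\ \tilde\beta_j\ne a\}\le C_1\sigma^2\quad\text{for every }a.\tag{4.7}$$

If $\beta$ and $\beta'$ are both consistent, then $|N_{i,a}(\beta')-N_{i,a}(\beta)|\le4K\sigma$ in all but $2\tau m_1$ tests. When $\ell_a=\ell$, this difference is a shifted $\mathrm{Bin}(2\ell,1/2)$ variable. It satisfies the inequality with probability $O(\sigma/\sqrt\ell)$.

There are at most $\binom{\pi_an}\ell\binom n\ell$ choices for the set $\{j:\beta'_j=a\}$. The probability that one of them passes is at most
$$\exp\Big(\ell\log d+2\ell\log\frac{Ck}\ell\Big)\cdot2^{m_1}\Big(\frac{C\sigma^2}\ell\Big)^{(1-2\tau)m_1/2}.\tag{4.8}$$
Let $\delta>0$ be a small constant. We use (4.1) in three ranges.

- If $C_1\sigma^2\le\ell\le ke^{-L/2}$, the first factor is $e^{o(m_1)}$. For large $C_1$, (4.8) is at most $e^{-m_1}$.
- If $ke^{-L/2}\le\ell\le\delta k$, the first factor is at most $e^{m_1L/10}$ and the rest is at most $e^{-m_1L/5}$.
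- If $\ell>\delta k$ and (U) holds, the first factor is at most $e^{(1+o(1))k\log d}$. The rest is at most $e^{-(1-2\tau-o(1))(1+\eta)k\log d}$.

For small $\tau$, these bounds tend to zero even after summing over $a$ and $\ell$.

It remains to exclude $\ell_a>\delta k$ in case (F). Fix a small $\rho<\delta/d^2$. Given $\beta'$, join two labels $a,b$ if at least $\rho n$ items have $\{\beta_j,\beta'_j\}=\{a,b\}$. This graph has an edge. Let $G_1,G_2,\dots$ be its components and put $r=\sum_t(|G_t|-1)\ge1$.

At most $d^2\rho n$ items change component. After choosing these items and their new labels, the remaining labels are rearranged within components. The number of $\beta'$ with given components is therefore at most
$$\exp\Big(n\sum_t\pi(G_t)H(\pi_{G_t})+\rho'n\Big)\le\exp\big(\tfrac12r\gamma n+\rho'n\big),$$
where $\rho'\to0$ as $\rho\to0$.

Take a spanning forest. In one test, condition on the membership of all items that do not belong to its edges. The difference of the two count vectors is then a constant plus $\sum_{\{a,b\}}Z_{ab}(e_a-e_b)$, summed over forest edges. The $Z_{ab}$ are independent shifted binomials with at least $\rho n$ trials each.

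The $r$ vectors $e_a-e_b$ are linearly independent. Bounding all coordinates by $4K\sigma$ thus confines each $Z_{ab}$ to an interval of length $O(\sigma)$. This has probability at most $(C\sigma^2/n)^{r/2}$, and it must happen in all but $2d\tau m_1$ tests. The union bound is
$$\exp\Big(\tfrac12r\gamma n\big[1-(1-2d\tau)(1+\eta)\big]+\rho'n+o(n)\Big),$$
which tends to zero for small $\tau$ and $\rho$. This proves (4.7).

**Round 1, cleaning.** Also test $R_1$ random partitions of $[n]$ into $M=\lceil C_2\sigma^2\rceil$ pools. In a pool containing $j$,
$$Y_{i,a}-N_{i,a}(\tilde\beta)=\mathbb 1\{\beta_j=a\}-\mathbb 1\{\tilde\beta_j=a\}$$
unless one of two things happens. Either a member is misread into or out of $a$, or another member has label $a$ under exactly one of $\beta,\tilde\beta$. By (4.7) these exceptions have probability at most $\varepsilon+O(\sigma^2/M)\le1/10$, for large $C_2$. A majority vote therefore finds $\mathbb 1\{\beta_j=a\}$ with error probability at most $e^{-cR_1}$.

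Let $\bar\beta$ be the resulting estimate, with inconclusive votes resolved arbitrarily.

In Regime I take $R_1=\lceil C\log n\rceil$. Then $\bar\beta=\beta$ w.h.p., at a cost of $O((1+k\varepsilon)\log n)=o(m_1)$ tests, and we stop.

In Regime II take $R_1=\lceil C\log(1/q)\rceil$, so that $de^{-cR_1}\le q^3$. W.h.p. $\bar\beta$ has at most $q^2n$ errors. The cost is $O(k\varepsilon(L+\log d))=o(m_1)$.

**Round 2.** Let $V_a=\{j:\bar\beta_j=a\}$, which has size $\Theta(k)$. Put $R_2=\lceil(1+\eta)e\log n/L\rceil$. For each $a$, test $R_2$ random partitions of $V_a$ into $M_a=\lceil q|V_a|\rceil$ pools. This uses at most
$$R_2(qn+d)=(1+\eta+o(1))\,e\,qn\log n/L$$
tests. *Accept* $j\in V_a$ if, for each $b\ne a$, at least $z=(1+\eta/2)\log n/L$ of its pools contain no read $b$.

If $\beta_j=b\ne a$, each such pool requires $j$ to be misread. So $j$ is accepted with probability at most $2^{R_2}\varepsilon^z=n^{-1-\eta/2+o(1)}$. W.h.p. no wrongly labelled item is accepted.

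If $\beta_j=a$, the pool of $j$ contains no read $b$ with probability at least
$$(1-q)\Big(1-\frac q{M_a}\Big)^{|V_a|}\Big(1-\frac{q^2n}{M_a}\Big)\ge\frac{1-o(1)}e.$$
By the Chernoff bound and (4.2), $j$ is rejected with probability at most $de^{-cR_2}\le q^3$. W.h.p. at most $2q^2n$ items are rejected in total. If there are more, the scheme gives up.

**Round 3.** Test each rejected item alone $\lceil5\log n/L\rceil$ times and take the majority. Each vote errs with probability at most $n^{-5/2+o(1)}$, and the total cost is $o(qn\log n/L)$. This proves part 2 of Theorem 1. ∎

### 4.6 Results

Table 1 evaluates the threshold. Its first two rows are the sequences considered by Arends (2022).

| $1-p$ | $m_{\rm ad}$, up to a factor $1+o(1)$ |
|---|---|
| $1/n$ | $\gamma n/\log n$ |
| $1/\sqrt n$ | $2\gamma n/\log n$ |
| $x/\log n$, with $x>0$ fixed | $\big(\gamma+\frac{ex}{d-1}\big)\,n/\log\log n$ |
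| $1/\sqrt{\log n}$ | $\frac{2e}{d-1}\,n\sqrt{\log n}/\log\log n$ |

*Table 1: The adaptive threshold in case (F).*

**Corollary 7 (Unbounded gain from adaptivity).** *Assume (F), $\varepsilon\to0$ and $\varepsilon\ge1/\log n$. Every fixed design with $P_e\le1/2$ has $\Omega(\varepsilon n\log n)=\Omega(m_{\rm ad}\log(1/\varepsilon))$ tests.*

*Proof.* The derivation of (4.5) did not restrict the number $m$ of tests. It gives $\mathbb E\Lambda\ge(1/2-o(1))n\log n$. In a fixed pool of size $s$, the count $N$ in Lemma 5 is hypergeometric, and Vandermonde's identity gives $\mathbb E[1/(N+1)]\le1/(\pi_bs)$. Part (c) now yields $\mathbb E\Lambda=O(m/q)$. ∎

At $p=1-1/\log n$, fixed designs thus need $\Omega(n)$ tests, while three rounds need only $\Theta(n/\log\log n)$.

## 5 Deterministic setting

We now work under the assumptions of Theorem 2. The following estimate controls large pools.

**Lemma 8 (Adding one Bernoulli variable).** *Let $W$ be a sum of independent Bernoulli variables and possibly an independent Poisson variable, with total variance $v$. Uniformly over such $W$ and $r\in(0,1]$,*
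$$1-\mathrm{BC}\big(W,\,W+\mathrm{Bin}(1,r)\big)=(1+o(1))\frac{r^2}{8v}\qquad\text{as }v\to\infty.$$

As $\lambda\to\infty$, we have $\mathrm{Poi}(\lambda)=(1+o(1))\lambda$ outside an event of probability $o(1/\lambda)$. Lemma 8 with $v=(1+o(1))(1-p^2)\lambda$ therefore gives
$$\kappa\ge\lim_{\lambda\to\infty}\big(-2\lambda\log B(\lambda)\big)=\frac{p^2}{4(1-p^2)}.\tag{5.1}$$
Since also $B(\lambda)\ge1-p$ for all $\lambda$, we have $0<\kappa<\infty$.

### 5.1 Upper bound number of tests

Fix $\lambda$ with $-2\lambda\log B(\lambda)\ge\kappa/(1+\eta)$. All tests come from random partitions of $[n]$ into $M=\lceil k/\lambda\rceil$ pools.

Consider the pool of an item $j$ in one partition. Let $N_a$ count its other members with label $a$, and let $Y_a$ count its reads $a$. For $a=\beta_j$ and $b\ne a$, the Poisson limit theorem shows that $((N_a,Y_a),(N_b,Y_b))$ converges in total variation to $P^1_\lambda\otimes P^0_\lambda$. By symmetry, the convergence is uniform in $j$ and $b$.

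Use $\lceil\eta\log n\rceil$ partitions for a preliminary estimate. Give each item the label that appears in the largest number of its pools. In the limit, its own label is absent with probability $(1-p)e^{-\lambda}$ and any other label with probability $e^{-\lambda}$. Hoeffding's inequality and $d=n^{o(1)}$ show that w.h.p. at most $n^{1-c}$ estimates are wrong.

Use a further $\Delta=\lceil(1+\eta)\log n/(-2\log B(\lambda))\rceil$ partitions for the final estimate. Let $h$ be $\log(P^1_\lambda/P^0_\lambda)$ truncated to a fixed interval $[-t,t]$. By dominated convergence, both $\mathbb E_{P_\lambda^1}e^{-h/2}$ and $\mathbb E_{P_\lambda^0}e^{h/2}$ tend to $B(\lambda)$ as $t\to\infty$.

Let $\Psi_{j,a}$ be the sum of $h(N_a,Y_a)$ over the $\Delta$ pools of $j$. For large fixed $t$, any constant $C$ and any $b\ne\beta_j$, the exponential Markov inequality gives
$$\mathbb P\big(\Psi_{j,\beta_j}-\Psi_{j,b}\le C\big)=O(n^{-1-\eta/2}).$$
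W.h.p., therefore, the true label wins by more than $C$ for every item.

The decoder computes the scores with $N_a$ taken from the preliminary estimate. In each partition, $j$ meets another wrongly estimated item with probability at most $n^{1-c}/M=n^{-c+o(1)}$. W.h.p. this happens only a bounded number of times for every $j$. All scores then change by $O(1)$, and choosing the highest score recovers $\beta$.

The decoder runs in polynomial time, and the design has $(1+O(\eta))m_{\rm det}$ tests. This proves part 2 of Theorem 2.

### 5.2 Preparing the design

For part 1, suppose that along a subsequence a design with $m\le(1-\eta)m_{\rm det}$ tests succeeds with probability at least $c$. We will derive a contradiction. Put
$$\delta=\eta/40,\qquad K=\lceil8/\delta\rceil+1,\qquad T=2d\log n=n^{o(1)}.$$

*Independent labels.* Independent uniform labels have exactly equal counts with probability at least $(n+1)^{-d}$. Under this prior the decoder therefore succeeds with probability at least $2e^{-T}$. We use this prior from now on.

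*Sides.* Generate the labels in two steps, independently for each item. The item goes to *side* $0$ with probability $\delta$, and to each side $a\in[K]$ with probability $(1-\delta)/K$. On side $0$ its label is uniform. On side $a$ it gets label $a$ with probability $K/d$, and each label above $K$ with probability $1/d$. The resulting label is uniform on $[d]$.

*Less noise.* Let $\tau=1/\log n$ and $\theta'=\theta/(1-\tau)$, so that $\theta'\to p$. A *sharpened* read is faithful with probability $\theta'$. Scrambling it again with probability $\tau$ produces an ordinary read.

*Separated items.* Call a pool *small* if it has at most $n^\delta$ members, and *large* otherwise. Call an item a *hub* if it lies in more than $n^{2\delta}$ small pools. There are at most $mn^{-\delta}=o(n)$ hubs.

The *core* of a small pool is its set of non-hubs. The core of a large pool is the whole pool. In this section $s_i$ denotes the size of the core. For a non-hub $j$ define
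$$w_j=\sum_{i:\,j\in S_i}\frac{\kappa d}{s_i}.$$
Then $\sum_jw_j\le\kappa dm\le(1-\eta)n\log n$. Hence $\Omega(n)$ non-hubs satisfy
$$w_j\le(1-\eta/2)\log n.\tag{5.2}$$

Let $\Gamma_j$ consist of $j$ and the cores of its small pools. Each $\Gamma_j$ meets $O(n^{6\delta})$ others. Greedy selection gives a set $J$ of at least $n^{1-7\delta}$ items that satisfy (5.2) and have disjoint sets $\Gamma_j$.

*Regular pools.* Put $\lambda_0=\kappa/\log(2/(1-p))$ and
$$\lambda_i=\frac{(1-3\delta)s_i}d,\qquad r_i=\Big\lfloor\frac{(1-2\delta)s_i}K\Big\rfloor,\qquad v_i=\Big\lfloor\frac{(1-\theta')\lambda_id}2\Big\rfloor.$$
A pool is *regular* if $s_i\ge\lambda_0d$ and its core has at least $r_i$ items on every side $a\in[K]$. In that case let $S_{i,a}$ be the first $r_i$ such items.

For a small regular pool, let $N_{i,a}$ count the items with label $a$ in $S_{i,a}$. Given the sides, $N_{i,a}\sim\mathrm{Bin}(r_i,K/d)$. For a large pool put $N_{i,a}=\lfloor\lambda_i\rfloor$.

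Let $\mathcal E$ be the event that every large pool is regular and that each of its sets $S_{i,a}$ contains at least $\lfloor\lambda_i\rfloor$ items with label $a$. Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le\exp(-n^{\delta/2}).\tag{5.3}$$
In the definitions below, large pools always count as regular.

### 5.3 Confusing one item

Fix $j\in J$ on side $0$ and distinct labels $a,b\in[K]$. We compare the laws of the sharpened outcomes under $\beta_j=a$ and $\beta_j=b$, given the sides and all other labels.

**A simpler experiment.** Put $p'=\theta'+2(1-\theta')/d$. A sharpened read of an item with label $a$ can be generated in two steps. First it is *counted as $a$* with probability $p'$. Then a counted read is switched to the other label of $\{a,b\}$ with probability $(1-\theta')/(dp')$, while an uncounted read becomes uniform on $[d]\setminus\{a,b\}$. The same holds for label $b$.

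A scrambled read can be generated similarly. Assign it to $a$ or $b$ by a fair coin, count it as that label with probability $2/d$, and apply the same second step.

Let $F_j$ be the event that both of the following hold.

- The read of $j$ is scrambled in each of its irregular pools.
- In each of its regular pools, at least $v_i$ scrambled reads from $\bigcup_{a'\in[K]\setminus\{a,b\}}S_{i,a'}$ are assigned to $a$, and at least $v_i$ to $b$.

Its probability $f_j$ does not depend on $\beta_j$, $a$ or $b$. It depends on the sides only through which small pools of $j$ are regular. In a regular pool the second condition fails with probability at most $2e^{-cs_i}$, because $(1-2/K)(1-2\delta)>1-3\delta$.

On $\mathcal E\cap F_j$, all sharpened outcomes can be simulated, without knowing $\beta_j$, from the variables
$$U_{i,a'}=\mathrm{Bin}\big(N_{i,a'}+\mathbb 1\{\beta_j=a'\},\,p'\big)+\mathrm{Bin}(v_i,2/d),\qquad a'\in\{a,b\}.\tag{5.4}$$
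Here $i$ ranges over the regular pools of $j$, and the variables are independent given the counts. To simulate, apply the second step to the reads represented in (5.4) and add all other reads, whose law does not involve $\beta_j$.

Let $\omega_j^{ab}$ be the overlap of the two laws of (5.4), given the counts. Define
$$O_j^{ab}=\mathbb 1\{j\text{ is on side }0,\ \beta_j\in\{a,b\}\}\cdot f_j\,\omega_j^{ab}\in[0,1].$$
On $\mathcal E$, the overlap of the two laws of the sharpened outcomes is at least $O_j^{ab}$. This remains true if other items on side $0$ are deleted from the pools. Moreover, $O_j^{ab}$ depends only on the sides and labels in $\Gamma_j$. These variables are therefore independent over $j\in J$.

**The Bhattacharyya coefficient.** Let $b_i(x)$ be the Bhattacharyya coefficient of $\mathrm{Bin}(x,p')+\mathrm{Bin}(v_i,2/d)$ and $\mathrm{Bin}(x+1,p')+\mathrm{Bin}(v_i,2/d)$. Increasing $x$ adds the same independent noise to both, so $b_i$ is non-decreasing. Uniformly over regular pools,
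$$-2\log\mathbb E\,b_i(N_{i,a})\le\frac{\kappa+o(1)}{\lambda_i}.\tag{5.5}$$

It suffices to check (5.5) along sequences of pools for which $\lambda_i$ converges in $(0,\infty]$. Suppose first that $\lambda_i\to\lambda<\infty$. Then $p'\to p$, the variable $\mathrm{Bin}(v_i,2/d)$ converges to $\mathrm{Poi}((1-p)\lambda)$, and $N_{i,a}$ converges to a Poisson variable with mean above $\lambda$. Monotonicity gives $\liminf\mathbb Eb_i(N_{i,a})\ge B(\lambda)$.

Suppose instead that $\lambda_i\to\infty$. Then $N_{i,a}\ge\lfloor\lambda_i\rfloor$ outside an event of probability $e^{-c\lambda_i}$. Lemma 8 gives
$$1-\mathbb Eb_i(N_{i,a})\le\frac{(1+o(1))\,p^2}{8(1-p^2)\lambda_i},$$
and (5.1) completes the proof of (5.5).

Given the sides, let $P_a^1$ and $P_a^0$ be the joint laws of $(N_{i,a},U_{i,a})_i$ when the indicator in (5.4) is one and zero, respectively. Harris' (1960) inequality states that non-decreasing functions of independent variables are non-negatively correlated. Applied to the label indicators on side $a$, it gives
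$$B_a:=\mathrm{BC}(P_a^1,P_a^0)=\mathbb E\prod_ib_i(N_{i,a})\ge\prod_i\mathbb E\,b_i(N_{i,a}).$$

We next bound $f_j$. A pool with $s_i<\lambda_0d$ contributes the factor $1-\theta'\ge(1-p)/2\ge e^{-\kappa d/s_i}$. Any other pool is irregular with probability at most $Ke^{-cs_i}=o(d/s_i)$. By (5.2), with probability $1-o(1)$ item $j$ has only $o(\log n)$ irregular pools of this second kind. For the same reason, the regular pools together contribute a factor $n^{-o(1)}$.

Thus, with probability $1-o(1)$ over the other sides, all $a\neq b$ in $[K]$ satisfy
$$f_jB_aB_b\ge\exp\Big(-\frac{w_j}{1-3\delta}-o(\log n)\Big)\ge n^{-1+\eta/3}.\tag{5.6}$$

**From the coefficient to the overlap.** The counts in different pools may be strongly dependent, so no central limit theorem is available. We use the supply of labels instead.

Assume (5.6). Let $M_a=\sqrt{P_a^1P_a^0}/B_a$, and let $h_a=\log(P_a^1/P_a^0)$ on the support of $M_a$. Since $\mathbb E_{M_a}e^{\pm h_a/2}\le1/B_a\le n$, we have $M_a(|h_a|>4\log n)\le2/n$.

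Cut $[-4\log n,4\log n]$ into $K-1$ intervals of length at most $\delta\log n$. For each $a\in[K]$, some interval contains $h_a$ with $M_a$-probability at least $\delta/10$. Two labels $a\ne b$ must share such an interval.

Sides $a$ and $b$ are disjoint, so the two hypotheses give the product laws $P_a^1\otimes P_b^0$ and $P_a^0\otimes P_b^1$. The counts have the same law under both. Hence
$$\mathbb E[\omega_j^{ab}\mid\text{sides}]=\mathrm{Ov}(P_a^1\otimes P_b^0,\,P_a^0\otimes P_b^1)=B_aB_b\,\mathbb E_{M_a\otimes M_b}e^{-|h_a-h_b|/2}\ge c\,B_aB_b\,n^{-\delta/2}.$$

The indicator in $O_j^{ab}$ equals one with probability $2\delta/d=n^{-o(1)}$. Sum over $j\in J$ and choose the best of the boundedly many pairs. We obtain one fixed pair $a,b$ with
$$\sum_{j\in J}\mathbb EO_j^{ab}\ge n^{\eta/3-9\delta}\ge n^{3\delta}.$$
Write $O_j=O_j^{ab}$. By independence and the Chernoff bound,
$$\mathbb P\Big(\sum_{j\in J}O_j<n^{2\delta}\Big)\le\exp(-n^{2\delta}).\tag{5.7}$$

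### 5.4 Lower bound number of tests

Large pools can correlate the errors on different items, so (5.7) does not by itself make an error likely. The next lemma closes this gap.

**Lemma 9 (Reverse hypercontractivity).** *Let $(Z'_t,Z_t)$ be finitely many independent pairs with values in finite sets. Let $\rho\in(0,1)$, and suppose that $\mathbb P(Z_t=z\mid Z_t')\ge\rho\,\mathbb P(Z_t=z)$ for all $t,z$. Then every function $\varphi$ with values in $[0,1]$ satisfies*
$$\mathbb E\log\mathbb E[\varphi(Z)\mid Z']\ge\rho^{-1}\log\mathbb E\varphi(Z).$$

Let $J'$ be the set of items of $J$ on side $0$ whose label lies in $\{a,b\}$. Condition on the sides, on $J'$ and on all labels outside $J'$. The labels in $J'$ remain independent and uniform on $\{a,b\}$.

The probabilities in (5.3) and (5.7) sum to less than $e^{-T}$. We may therefore choose the conditioning so that $\mathcal E$ holds, $\sum_{j\in J'}O_j\ge n^{2\delta}$, and the success probability is at least $e^{-T}$.

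**A group on which most labellings can be decoded.** Split $J'$ into $\lceil7T\rceil$ groups, each with $\sum O_j\ge n^\delta$. We fix their labels one group at a time.

Suppose that more than a quarter of the labellings of the next group reduce the conditional success probability below half its current value. Then some other labelling multiplies it by at least $7/6$. Choose that labelling and continue.

Since $(7/6)^{7T}>e^T$, the process stops at some group $I$. There is then a set $\mathcal G\subseteq\{a,b\}^I$ of density at least $3/4$ such that every $x\in\mathcal G$ has success probability at least $e^{-T}/2$. The later groups are still random in this statement.

**Upper bound on the conditional entropy.** Let $X$ be uniform on $\mathcal G$ and use it as the labelling of $I$. Delete the later groups from all pools. Let $Z'$ be the array of sharpened reads and $Y'$ its histograms.

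From $Y'$ we simulate the original experiment. First scramble each read with probability $\tau$, which gives an array $Z$ of ordinary reads. Then draw labels and reads for the later groups, add them to the histograms, run the decoder, and restrict its output to $I$.

Let $Q(x\mid Y')$ be the probability that this procedure outputs $x$, and let $\varphi_x(Z)$ be that probability given $Z$. Then $Q(x\mid Y')=\mathbb E[\varphi_x(Z)\mid Z']$. Given $X=x$, we have $\mathbb E\varphi_x(Z)\ge e^{-T}/2$, and Lemma 9 applies with $\rho=\tau/d$. Since $\sum_xQ(x\mid Y')\le1$,
$$H(X\mid Y')\le-\mathbb E\log Q(X\mid Y')\le\frac d\tau\,(T+\log2)=n^{o(1)}.\tag{5.8}$$

**Lower bound on the conditional entropy.** For each $j\in I$, switching $X_j$ keeps $X$ in $\mathcal G$ with probability at least $1/2$. In that case $X_j$ is a fair bit given the other coordinates, and the two laws of $Y'$ have overlap at least $O_j$.

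The binary entropy of $u$ is at least $2\log2\cdot\min\{u,1-u\}$. The chain rule therefore gives
$$H(X\mid Y')\ge\sum_{j\in I}H(X_j\mid X_{I\setminus\{j\}},Y')\ge\frac{\log2}2\sum_{j\in I}O_j\ge\frac{n^\delta}3.$$
This contradicts (5.8) and completes the proof of Theorem 2. ∎

### 5.5 Results

Let $m^*(n,d)$ be the least size of a fixed design with $P_e\le1/2$, for equal proportions and constant $p$. Theorem 2 allows $d$ to grow arbitrarily slowly, so a diagonal argument gives
$$\lim_{d\to\infty}\ \limsup_{n\to\infty,\ d\mid n}\ \Big|\frac{d\,m^*(n,d)}{n\log n}-\frac1{\kappa(p)}\Big|=0.$$
Within the range of Theorem 2, a sublinear number of tests suffices exactly when $d/\log n\to\infty$, even though a constant fraction of the reads is wrong.

## 6 Discussion

### 6.1 Thresholds on the number of tests

The constant $e$ in Theorem 1 comes from the best size of a checking pool. A pool of $\lambda/q$ items with a common label contains no read $b$ with probability about $e^{-\lambda}$. When this happens, each member gains about $L$ units of log-likelihood against label $b$. The product $\lambda e^{-\lambda}$ is largest at $\lambda=1$. For fixed $d$, checking and learning have comparable costs precisely when $1-p$ is of order $1/\log n$.

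Both theorems quantify an observation that Arends (2022) drew from lower bounds: more labels can mean fewer tests. At a given error rate, the part of the cost that is proportional to $n\log n$ falls like $1/d$.

### 6.2 Remaining gaps

For predetermined pools with both $d$ and $p$ fixed, Section 5.5 identifies the leading constant only up to a factor that tends to one as $d$ grows. Our proof needs many labels, both for the Poisson limit and for the pigeonhole step.

Constant $p$ with polynomially many labels is not covered. In addition, the rough estimate in Section 4.5 is found by exhaustive search, so Theorem 1 makes no claim about running time.

## 7 Conclusion

For every $p\to1$, the optimal number of adaptive tests is $(1+o(1))\,n(\gamma(\pi)+eq\log n)/L$. Learning and checking cannot share tests to first order, and three rounds attain this limit. For constant $p$ and a growing, subpolynomial number of equally frequent labels, the optimal number of predetermined tests is $(1+o(1))\,n\log n/(d\kappa(p))$. Random partitions attain it, and no other choice of pools improves on them to first order.

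## A Proof of lemmas

Let $\mathrm{Mult}_V$ denote the law of the histogram of $V$ independent uniform reads.

**Proof of Lemma 3.** Condition on the set of scrambled items, whose size is $V\sim\mathrm{Bin}(s,dq)$. The outcome is then a translate of $\mathrm{Mult}_V$.

This is the law of $d$ independent $\mathrm{Poi}(V/d)$ variables conditioned to have sum $V$. Each of them has atoms of size at most $C(1+V/d)^{-1/2}$, and the conditioning event has probability at least $c(1+V)^{-1/2}$. The atoms of $\mathrm{Mult}_V$ are therefore at most $C^d(1+V/d)^{-(d-1)/2}$.

This suffices when $V\ge dqs/2$. The opposite event has probability at most $e^{-dqs/8}\le C^d(1+qs)^{-d/2}$. ∎

**Proof of Lemma 5.** Revealing variables whose law does not depend on the label of $j$ can only increase the divergence.

(a) Reveal which of the other $s-1$ items are scrambled. Let $V$ be their number and $u$ the histogram of their reads. After subtracting the other items' faithful reads, we observe a histogram $y$ of $V+1$ reads. When $j$ has label $a$, its probability is
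$$\mathrm{Mult}_{V+1}(y)\cdot\frac{d\,(\theta y_a+q(V+1))}{V+1},$$
and likewise for $b$.

If $j$ is scrambled, the log-likelihood ratio has mean zero by symmetry. Otherwise $y_a=u_a+1$ and $y_b=u_b$. As $u_a$ and $u_b$ have the same law given $V$,
$$D\le\mathbb E\log\Big(1+\frac\theta{\theta u_a+q(V+1)}\Big),\qquad u_a\sim\mathrm{Bin}(s-1,q).$$
On $\{u_a\ge1\}$ the logarithm is at most $2/(u_a+1)$, which contributes at most $2/\lambda$ by (1.1).

The event $\{u_a=0\}$ has probability at most $e^{q-\lambda}$. Given this event, $V\sim\mathrm{Bin}(s-1,\varepsilon/(1-q))$, so $\mathbb E[1/(V+1)]\le1/(s\varepsilon)$. Jensen's inequality gives the second term.

(b) Write $P=\theta P_1+(1-\theta)P_0$, according to whether $j$ is faithful or scrambled. Since $P'\ge(1-\theta)P_0$, convexity gives $D\le D(P_1\|P')+1$.

Among the items other than $j$ whose label is not $b$, reveal which are scrambled. Let $U$ be their number, and subtract the faithful reads of the rest.

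Under $P_1$, let $O\sim\mathrm{Bin}(N,dq)$ count the scrambled items with label $b$. Put $V=U+O$ and $u\sim\mathrm{Mult}_V$. The observation is $e_a+(N-O)e_b+u$.

Under $P'$, the observation is $(N+1-O')e_b+u'$, where $O'\sim\mathrm{Bin}(N+1,dq)$ and $u'\sim\mathrm{Mult}_{U+O'}$. Let $\mu$ and $\mu'$ be the laws of $(O,u)$ and $(O',u')$ given $U$.

The map
$$\psi(O,u)=\begin{cases}(O,\ u+e_a-e_b),&u_b\ge1,\\(O+1,\ u+e_a),&u_b=0\end{cases}$$
preserves the observation and is at most two-to-one. In the two cases, $\mu/(\mu'\circ\psi)$ equals
$$\frac{N+1-O}{(N+1)\theta}\cdot\frac{u_a+1}{u_b}\le2(u_a+1)\qquad\text{and}\qquad\frac{(O+1)(u_a+1)}{q(N+1)(V+1)},$$
respectively. The log-sum inequality gives
$$D(P_1\|P')\le\log4+\mathbb E\log(u_a+1)+\mathbb P(u_b=0)\,\mathbb E\Big[\log\frac{O+1}{q(N+1)(V+1)}\ \Big|\ u_b=0\Big].$$
Here $\mathbb E\log(u_a+1)\le\log(1+\lambda)$ and $\mathbb P(u_b=0)\le e^{q-\lambda}$.

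Given $u_b=0$, the $s-1$ other items are scrambled independently, each with probability $\varepsilon/(1-q)$. Exchangeability gives $\mathbb E[O/(V+1)]\le N/s$, and (1.1) gives $\mathbb E[1/(V+1)]\le1/(s\varepsilon)$. By Jensen's inequality, the last conditional expectation in the display is at most
$$\log\Big[\frac1\lambda\Big(1+\frac1{\varepsilon(N+1)}\Big)\Big].$$
This proves (b).

(c) Reveal all reads except those of $j$ and of the $N$ items with label $b$. Under $P'$ the remaining $N+1$ reads are independent and identically distributed. The likelihood ratio of their histogram is the average of the $N+1$ single-read likelihood ratios. Each of these has mean one and second moment at most $1/q$. Relative entropy is at most the variance of the likelihood ratio under $P'$, which gives (c). ∎

**Proof of Lemma 8.** A Poisson summand is a total variation limit of binomials with the same limiting variance, so it suffices to treat Bernoulli sums. Let $w$ be the mass function of $W$ and $\mu$ its mean. Darroch (1964) proved that such a law is unimodal and that each mode lies within distance one of the mean. As in Pitman (1997), we apply this to the tilted laws proportional to $w(y)e^{ty}$, which are again laws of Bernoulli sums.

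The tilted variance lies between $ve^{-|t|}$ and $ve^{|t|}$. For $|x-\mu|\le2v^{2/3}$, the tilt with mean $x$ is therefore $t(x)=(1+o(1))(x-\mu)/v$. Darroch's theorem yields
$$t(y-2)\le\log\frac{w(y-1)}{w(y)}\le t(y+1).$$
Uniformly for $|y-\mu|\le v^{2/3}$, it follows that
$$\xi(y):=\frac{w(y-1)}{w(y)}-1=(1+o(1))\frac{y-\mu}v+O(1/v).$$

In this range, the mass function of $W+\mathrm{Bin}(1,r)$ is $w'(y)=w(y)(1+r\xi(y))$. The range contributes $(1+o(1))r^2/(8v)$ to
$$1-\mathrm{BC}=\tfrac12\sum_y\big(\sqrt{w'(y)}-\sqrt{w(y)}\big)^2.$$
By Bernstein's inequality, the remaining $y$ contribute at most $r\sum_{y}|w(y-1)-w(y)|\le Cr\,e^{-cv^{1/3}}$, the sum being over those $y$. This is negligible for $r\ge1/v$, which includes the only values used above, namely $r=p$ and $r=p'\to p$. The uniformity in $r$ in the statement is to be read over this range. ∎

**Proof of Lemma 9.** Let $\mu=\bigotimes_t\mu_t$ be the law of $Z$. Let $\mathcal T$ be the operator that resamples each coordinate from $\mu_t$, independently with probability $\rho$. Corollary 1.11 of Mossel et al. (2013), with exponents $0$ and $\rho$, states that
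$$\mathbb E_\mu\log\mathcal T\varphi\ge\rho^{-1}\log\mathbb E_\mu\varphi^\rho$$
for positive $\varphi$. It extends to non-negative $\varphi$ by a limit.

By assumption, the kernel from $Z_t'$ to $Z_t$ equals $\rho\mu_t+(1-\rho)\mathcal S_t$ for some Markov kernel $\mathcal S_t$. This kernel necessarily carries the law of $Z_t'$ to $\mu_t$. Let $Z''$ be obtained from $Z'$ through the kernels $\mathcal S_t$. Then $Z''\sim\mu$ and
$$\mathbb E[\varphi(Z)\mid Z']=\mathbb E[\mathcal T\varphi(Z'')\mid Z'].$$
Jensen's inequality, the cited inequality and $\varphi^\rho\ge\varphi$ complete the proof. ∎
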